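# Square-Root Regret for Convex Bandits with Composite Anonymous Feedback and Predictive Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit convex optimization with composite anonymous feedback, the loss of each decision is spread over the current round and the next $d$, and the learner sees only the sum of the pieces that arrive together. Without delay, regret of order $\sqrt T$ is attainable. With composite anonymous feedback, the best known bounds grow as $T^{2/3}$, even for smooth losses. We close this gap and show that the horizon can be replaced by the cumulative squared error $V\le T$ of arbitrary round-level predictions. For bounded convex losses in dimension $n$, our algorithm has regret $\mathrm{poly}(n,\log T)(\sqrt{dV}+d)$ without knowing $V$. It shares one random draw across a block of rounds, so that it can respond to every prediction and still obtain feedback attributable to a single point. Three interleaved learners remove the interference between blocks, and a kernel learner with a second-order guarantee handles the convex losses. A lower bound of $\Omega(n\sqrt{dV})$ shows that the leading dependence on delay and prediction error is optimal up to logarithms.

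## 1 Introduction

Many sequential decisions are continuous, such as dividing an advertising budget among channels. Their effects often arrive late and are mixed with the effects of other decisions. Cesa-Bianchi, Gentile and Mansour (2018) model this by *composite anonymous feedback*: an adversary splits each loss into pieces with delay at most $d$, and only the total arriving in each round is observed.

For $K$ arms, the minimax regret is $\sqrt{dKT}$ up to logarithms (Cesa-Bianchi et al., 2022). The convex case has remained unresolved. Cesa-Bianchi et al. (2018) obtain $\widetilde{\mathcal O}(d^{1/3}(nT)^{2/3})$ for smooth losses, and Wan, Sun and Zhang (2022) obtain $\widetilde{\mathcal O}(d\,n^{19/3}T^{2/3})$ without smoothness. Both are far from the $\mathrm{poly}(n)\sqrt T$ rate available without delay (Bubeck, Lee and Eldan, 2017).

Neither bound improves when the learner has accurate forecasts, which we call *hints*. Hints are difficult to use in this model. Acting on them requires changing the decision from round to round, whereas interpreting an aggregate requires holding the decision fixed.

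Luan et al. (2026) resolve this conflict for finitely many arms and non-overlapping tasks. They reuse the same noise throughout a task, so that different action distributions often produce the same action, and they estimate the hint error on that event. They also lean on the hints heavily enough to earn a surplus that pays for the variation of the hints. Their estimator needs a finite action set, and it needs each aggregate to involve only one task. Both conditions fail here, which leads to the following question:

*Is square-root regret possible for convex losses under composite anonymous feedback, and can it scale with the error of the hints instead of the horizon?*

**Contributions.** (i) We give a reduction to undelayed convex bandits that uses shared noise to follow hints. It has no stability requirement on the base learner, and neither the individual pieces of a loss nor the hints need be convex (Theorem 4.1).

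(ii) We construct a base learner whose regret scales with the square root of the sum of its squared observations (Theorem 4.2). The resulting regret is $\mathrm{poly}(n,\log T)(\sqrt{dV}+d)$. Without hints, we obtain $\widetilde{\mathcal O}(n^{9.5}\sqrt{dT})$ and a small-loss bound (Corollary 4.3). We know of no earlier bound of order $\sqrt V$ for general convex losses with one-point feedback, even without delay.

(iii) We prove a lower bound of $\Omega(n\sqrt{dV})$ (Theorem 4.4). This settles the exponents of $T$, $d$ and $V$ in the leading term. We do not determine the exponent of $n$.

## 2 Related Work

**Delayed and Aggregated Feedback.** Pike-Burke et al. (2018) study anonymous delays for stochastic bandits. The adversarial wrapper of Cesa-Bianchi et al. (2018, 2022) holds actions over random blocks and pays for the movement of its base learner. Wang, Wang and Huang (2021) and Wan et al. (2022) also allow the splitting to react to the learner, in which case Wan et al. show that $\widetilde\Omega(T^{2/3})$ regret is unavoidable. We use the original oblivious model. Results for delayed convex bandits, such as those of Ryabchenko, Attias and Roy (2026), require each loss value to be revealed separately.

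Interleaving copies of a learner is a classical treatment of delay (Weinberger and Ordentlich, 2002). We use it to turn interference into an action-independent offset, of the kind studied in semiparametric bandits (Krishnamurthy, Wu and Syrgkanis, 2018).

**Convex Bandits and Hints.** Bubeck et al. (2017) introduce kernel estimators, shrinking focus regions, annealing and restarts, and prove regret $\widetilde{\mathcal O}(n^{9.5}\sqrt T)$. Our base learner is a variant of theirs. It samples directly from a Gaussian, as do Lattimore and György (2023), and tests for restarts through estimated regret, as do Fokkema et al. (2024). Lattimore (2020) proves the undelayed minimax bound $\widetilde{\mathcal O}(n^{2.5}\sqrt T)$.

Bounds in terms of prediction error are known for linear and finite-armed bandits (Rakhlin and Sridharan, 2013; Wei and Luo, 2018). They do not follow from $\sqrt T$ regret in general, since they fail for contextual bandits (Wei, Luo and Agarwal, 2020). The use of shared noise, residual feedback and a hint surplus under aggregation is due to Luan et al. (2026).

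## 3 Problem Formulation

### 3.1 Convex Bandits with Composite Anonymous Feedback

Let $\mathcal K\subset\mathbb R^n$ be compact and convex with nonempty interior. The learner knows $\mathcal K$, the horizon $T\ge2$ and a delay bound $d\ge1$. The loss in round $t$ is a convex function
$$\ell_t=\sum_{s=0}^d\ell_t^{(s)}:\mathcal K\to[0,1],$$
whose pieces $\ell_t^{(s)}$ are arbitrary nonnegative functions.

**Hints.** Before round $t$, the learner receives nonnegative functions $m_t^{(0)},\dots,m_t^{(d)}$ that predict these pieces. Their sum $m_t$ is at most $1$ and has a minimizer $z_t\in\mathcal K$. Zero hints give the model of Cesa-Bianchi et al. (2018).

**Feedback.** The learner plays $A_t\in\mathcal K$, observes $o_t$, and can compute its prediction $\tilde o_t$:
$$o_t\triangleq\sum_{s=0}^d\ell^{(s)}_{t-s}(A_{t-s}),\qquad \tilde o_t\triangleq\sum_{s=0}^d m^{(s)}_{t-s}(A_{t-s}).$$
Losses and hints are Borel functions fixed before the game.

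### 3.2 Regret and Prediction Error

The regret is
$$\operatorname{Reg}_T\triangleq\mathbb E\sum_{t=1}^T\ell_t(A_t)-L^*,\qquad L^*\triangleq\inf_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$
The prediction error accounts for both the size and the timing of a loss:
$$\varepsilon_t\triangleq\sup_{x\in\mathcal K}\ \max_{0\le a\le b\le d}\Big|\sum_{s=a}^b\big(\ell_t^{(s)}-m_t^{(s)}\big)(x)\Big|\le1,\qquad V\triangleq\sum_{t=1}^T\varepsilon_t^2 .$$
The learner is told neither $\varepsilon_t$ nor $V$.

**Notations.** Block $j$ is $I_j\triangleq\{(j-1)d+1,\dots,jd\}$. Losses and hints vanish outside $\{1,\dots,T\}$, so the analysis may continue the game until all pieces have arrived. We write $|\cdot|$ for the Euclidean norm and $\langle p,f\rangle$ for the mean of $f$ under a density $p$.

A *base learner* plays at most $T$ undelayed rounds against an *adaptive adversary*. This means that there are increasing $\sigma$-algebras $\mathcal G_j$ such that $\mathcal G_j$ determines the learner's past and a convex function $f_j:\mathcal K\to[-1,1]$. The learner chooses $X_j$ using a fresh seed independent of $\mathcal G_j$ and observes $Y_j=f_j(X_j)$. We write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_j]$.

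## 4 Method

We begin with the interference between blocks, which is the only obstacle when there are no hints. We then add shared noise, construct the base learner, and give the lower bound.

### 4.1 Interleaved Learners without Hints

Run three copies of a base learner. Copy $j\bmod 3$ proposes $X_j$, which is played throughout $I_j$. After block $j+1$, this copy receives $Y_j=\frac1{3d}\sum_{t\in I_j\cup I_{j+1}}o_t$.

**Proposition 1.** *Suppose that, over at most $N$ rounds against any adaptive adversary, the base learner has expected regret at most $\Psi(N)$ to each fixed point. Then this procedure satisfies $\operatorname{Reg}_T\le9d\,\Psi(\lceil T/(3d)\rceil)$.*

*Proof.* Every piece generated in $I_j$ arrives in $I_j\cup I_{j+1}$. The other pieces arriving there come from blocks $j-1$ and $j+1$. Call their sum $\nu_j\in[0,2d]$. Then $Y_j=f_j(X_j)$ for the convex function $f_j=(\sum_{t\in I_j}\ell_t+\nu_j)/(3d)$.

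The latest feedback used to choose $X_{j+1}$ is $Y_{j-2}$, which is complete before block $j$ begins. Hence $\nu_j$ is determined by the seeds of blocks $1,\dots,j-1$ and $j+1$. Letting these seeds generate $\mathcal G_j$ shows that each copy faces an adaptive adversary. The offset $\nu_j$ cancels in $f_j(X_j)-f_j(x)$, and summing over the copies proves the claim. ∎

### 4.2 Following Hints with Shared Noise

We now require a *second-order* base learner. For constants $\Gamma^2\ge H\ge1$, every adaptive adversary and every $x\in\mathcal K$, it must satisfy
$$\mathbb E\sum_j\big(f_j(X_j)-f_j(x)\big)\le\Gamma\,\mathbb E\sqrt{H+\sum_jY_j^2}.\tag{1}$$

Small hint errors alone do not make the right side small. We cannot pass the error $\ell_t-m_t$ to the base learner, because it need not be convex. We can subtract the constant $m_t(z_t)$, but this leaves the *hint gap* $w_t=m_t(X_j)-m_t(z_t)$ in the observation.

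Algorithm 1 pays for this gap by playing $z_t$ with probability proportional to $w_t$, which earns a surplus proportional to $w_t^2$.

> **Algorithm 1: Optimistic Convex Bandits with Shared Noise**
>
> Start three second-order base learners. Set $\kappa=6\Gamma\sqrt d$ and $W_0=W_1=W_2=0$.
>
> For each block $j$, with $i=j\bmod3$:
>
> 1. Obtain $X_j$ from learner $i$, and draw $U_j\sim\mathrm{Unif}[0,1]$.
> 2. For each $t\in I_j$, receive the hints and set
> $$w_t=m_t(X_j)-m_t(z_t),\qquad W_i\leftarrow W_i+w_t^2,\qquad \pi_t=\frac{\kappa w_t}{\sqrt{4\kappa^2+W_i}}.$$
> Play $A_t=z_t$ if $U_j<\pi_t$, and $A_t=X_j$ otherwise.
> 3. Once block $j+1$ has ended, give learner $i$ the value
> $$Y_j=\frac{\mathbb I\{U_j\ge1/2\}}{3d}\Big(\sum_{t\in I_j\cup I_{j+1}}(o_t-\tilde o_t)+\sum_{t\in I_j}w_t\Big).$$

With independent draws, the probability of playing $X_j$ throughout a block could be exponentially small in $d$. With a shared draw it is at least $1/2$, since $\pi_t\le1/2$, and the expected loss of the block given $X_j$ is the same. Step 2 is the two-option case of the exponential-noise sampler of Luan et al. (2026).

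**Theorem 4.1.** *If the base learner satisfies (1), then Algorithm 1 satisfies*
$$\operatorname{Reg}_T\le54\,\Gamma\sqrt{dV\ln(1+T)}+234\,\Gamma^2d .$$

*Proof.* We first identify the game seen by each learner. Let $\zeta_j$ be the seed used to propose $X_j$, and call $(\zeta_j,U_j)$ the draws of block $j$. The learner acting in block $j$ has received only values $Y_k$ with $k\le j-3$, and these involve only blocks up to $j-2$. Thus $X_j$ and the numbers $w_t,\pi_t$ for $t\in I_j$ are determined by $\zeta_j$ and the draws of blocks up to $j-2$. The actions in $I_j$ depend on $U_j$ in addition.

Let $\nu_j$ be the sum of $(\ell_t^{(s)}-m_t^{(s)})(A_t)$ over pairs with $t\in I_{j-1}\cup I_{j+1}$ and $t+s\in I_j\cup I_{j+1}$. For each $t$, the relevant delays form an interval, so
$$|\nu_j|\le\sum_{t\in I_{j-1}\cup I_{j+1}}\varepsilon_t\le2d.$$
Define
$$f_j(x)=\frac{\mathbb I\{U_j\ge1/2\}}{3d}\Big(\sum_{t\in I_j}\big(\ell_t(x)-m_t(z_t)\big)+\nu_j\Big).$$
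This function is convex and takes values in $[-1,1]$. If $U_j\ge1/2$, every action in $I_j$ equals $X_j$, and
$$\sum_{t\in I_j\cup I_{j+1}}(o_t-\tilde o_t)=\sum_{t\in I_j}(\ell_t-m_t)(X_j)+\nu_j.\tag{2}$$
Hence $Y_j=f_j(X_j)$. If $U_j<1/2$, both sides of this identity are zero.

Let $\mathcal G_j$ be generated by $U_j$ and the draws of blocks $1,\dots,j-1,j+1$. By the first paragraph, $\mathcal G_j$ determines $f_j$. The seed $\zeta_j$ is independent of $\mathcal G_j$, and $\mathcal G_{j+3}$ contains both. Each learner therefore faces an adaptive adversary.

We next bound the regret of the proposals. Fix $x\in\mathcal K$ and a learner $i$. Below, sums over $j$ range over its blocks, and $W$ is the final value of $W_i$. By (2) and Cauchy–Schwarz over $4d$ terms,
$$Y_j^2\le\frac1d\Big(\sum_{t\in I_j}w_t^2+\sum_{t\in I_{j-1}\cup I_j\cup I_{j+1}}\varepsilon_t^2\Big).$$
These triples of blocks are disjoint, so $\sum_jY_j^2\le(W+V)/d$. Since $U_j$ is independent of $X_j$, (1) gives
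$$\mathbb E\sum_j\sum_{t\in I_j}\big(\ell_t(X_j)-\ell_t(x)\big)=6d\,\mathbb E\sum_j\big(f_j(X_j)-f_j(x)\big)\le\kappa\big(\sqrt{dH}+\sqrt V+\mathbb E\sqrt W\big).\tag{3}$$

It remains to cancel $\mathbb E\sqrt W$. Since $U_j$ is independent of $(X_j,\pi_t)$ for $t\in I_j$,
$$\mathbb E\big[\ell_t(A_t)-\ell_t(X_j)\big]=\mathbb E\big[\pi_t(\ell_t(z_t)-\ell_t(X_j))\big]\le\mathbb E\big[2\pi_t\varepsilon_t-\pi_tw_t\big].$$
On every trajectory, summing over the rounds of learner $i$ gives
$$\sum_t\pi_tw_t\ge\frac{\kappa W}{\sqrt{4\kappa^2+W}}\ge\kappa\sqrt W-2\kappa^2,\qquad\sum_t\pi_t^2\le\kappa^2\int_0^W\frac{du}{4\kappa^2+u}\le\kappa^2\ln(1+T).$$
By Cauchy–Schwarz,
$$\mathbb E\sum_j\sum_{t\in I_j}\big(\ell_t(A_t)-\ell_t(X_j)\big)\le2\kappa\sqrt{V\ln(1+T)}+2\kappa^2-\kappa\,\mathbb E\sqrt W.\tag{4}$$
Adding (3) and (4) bounds the contribution of learner $i$ by $18\Gamma\sqrt{dV\ln(1+T)}+78\Gamma^2d$. Summing over the three learners completes the proof. ∎

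**Remark 1.** The reduction uses convexity only to ensure that $f_j$ is a legal loss for the base learner. It applies to any action set and any class of losses closed under nonnegative combinations and the addition of constants.

### 4.3 A Second-Order Kernel Learner

Normalize volume so that $\operatorname{vol}(\mathcal K)=1$. With the absolute constant $c_0$ of Lemma A.1, set
$$H=40n\ln T,\quad r=240H^2,\quad R=4nr,\quad\lambda=\frac{c_0^2}{8R^2H^2},\quad\sigma=2\lambda R\sqrt H .$$

The learner maintains a convex body $F\subseteq\mathcal K$ and a probability density $p=e^{-Q}$ on $F$. To *renormalize* is to add the constant to $Q$ that makes $p$ integrate to one. Let $\mu$ and $\Sigma$ be the mean and covariance of the current $p$, and put
$$\|u\|_p=|\Sigma^{-1/2}u|,\qquad\mathcal E(s)=\{y:\|y-\mu\|_p\le s\},\qquad v(y)=\frac\lambda\sigma\Sigma^{-1/2}(y-\mu).$$
The estimator uses the ratio of the densities of $\mathcal N(v(y),(1-\lambda)^2I)$ and $\mathcal N(0,I)$:
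$$k(\xi,y)=(1-\lambda)^{-n}\exp\Big(\frac{|\xi|^2}2-\frac{|\xi-v(y)|^2}{2(1-\lambda)^2}\Big).$$

Time is divided into epochs, each with a budget $B$, and epochs are divided into runs.

> **Algorithm 2: Second-Order Kernel Learner**
>
> Start with $B=4H$, and always use $\eta=1/(17\sqrt{HB})$. Each run starts with $F=\mathcal K$, $Q=0$ and $\widehat S=0$.
>
> In each round:
>
> 1. While $F\not\subseteq\mathcal E(R)$, make a *cut*: set $F\leftarrow F\cap\mathcal E(r)$ and $Q\leftarrow(1-1/H)Q$, and renormalize.
> 2. Draw $\xi\sim\mathcal N(0,I)$ conditioned on $|\xi|\le\sqrt H$. Play $X=\mu+\sigma\Sigma^{1/2}\xi$ and observe $Y$.
> 3. Let $\widehat\varphi=Yk(\xi,\cdot)$. Set $\widehat S\leftarrow\widehat S+\langle p,\widehat\varphi\rangle-\widehat\varphi$, then set $Q\leftarrow Q+\eta\widehat\varphi$ and renormalize.
> 4. If the sum of $Y^2$ over the epoch exceeds $B-1$, double $B$ and start a new epoch and run. Otherwise, if $\max_F\widehat S<-2/\eta$, start a new run.
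>
> If a run makes more than $H$ cuts, or $\mathcal E(\sigma\sqrt H)\not\subseteq\mathcal K$ at Step 2, *give up* and play a fixed point from then on.

**Theorem 4.2.** *Algorithm 2 satisfies (1) with $H=40n\ln T$ and $\Gamma=360H^{3/2}/\lambda=\mathcal O(n^{9.5}\log^{7.5}T)$.*

Appendix B proves this using the lemmas in Appendix A.

**Corollary 4.3.** *With Algorithm 2 as the base learner, Algorithm 1 satisfies*
$$\operatorname{Reg}_T=\mathcal O\big(n^{9.5}\sqrt{dV}\log^8T+d\,n^{19}\log^{15}T\big).$$
*With the same base learner, the procedure of Section 4.1 satisfies both*
$$\operatorname{Reg}_T=\mathcal O\big(\Gamma\sqrt{dT}\big)\qquad\text{and}\qquad\operatorname{Reg}_T=\mathcal O\big(\Gamma\sqrt{dL^*}+\Gamma^2d\big).$$

*Proof.* The first bound combines Theorems 4.1 and 4.2. If $dH\le T$, the second is Proposition 1 with $\Psi(N)=\Gamma\sqrt{H+N}$. Otherwise $\operatorname{Reg}_T\le T\le\Gamma\sqrt{dT}$.

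For the third, the values $Y_j$ in Section 4.1 lie in $[0,1]$, and the feedback windows of one copy are disjoint. Each copy therefore has $\sum_jY_j^2\le\sum_t\ell_t(A_t)/(3d)$. Using (1) and Jensen's inequality in the proof of Proposition 1 gives
$$\operatorname{Reg}_T\le9d\Gamma\sqrt{H+(L^*+\operatorname{Reg}_T)/(3d)}.$$
Solving for $\operatorname{Reg}_T$ finishes the proof. ∎

### 4.4 Lower Bound and the Remaining Gap

**Theorem 4.4.** *Let $\mathcal K=[-1,1]^n$, let $T=Jd$ for an integer $J\ge n^2$, and let $0<\overline V\le T/4$. For every learner, there is an instance with affine losses and $V\le\overline V$ on which*
$$\operatorname{Reg}_T\ge\frac{n\sqrt{d\overline V}}{8\pi}.$$

The proof is in Appendix C. For fixed $n$, Corollary 4.3 and Theorem 4.4 give minimax regret $\widetilde\Theta(\sqrt{dT})$ on the cube. With an error budget $d\le\overline V\le T/4$, they give $\widetilde\Theta(\sqrt{d\overline V})$. A polynomial gap in $n$ remains. By Proposition 1, any better undelayed bound against adaptive adversaries improves the worst-case bound here.

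## 5 Conclusion

Composite anonymous feedback does not force $T^{2/3}$ regret on convex losses. The correct order is $\sqrt{dT}$, and shared noise lets the learner replace $T$ by the error of its hints. The optimal dependence on dimension remains open. We make no claim about the running time of Algorithm 2.

## A Auxiliary Lemmas for Theorem 4.2

Call $Q$ *almost convex* if $|Q-Q^\circ|\le1$ on $F$ for some convex function $Q^\circ$. We use one standard consequence of the lemma of Borell (1974): there is an absolute constant $C\ge1$ such that $(\mathbb E u^2)^{1/2}\le C\,\mathbb E|u|$ for every affine function $u$ and every log-concave probability measure.

The first lemma collects the geometric facts.

**Lemma A.1.** *Let $c_0=1/(4e^3C)$, and suppose that $Q$ is almost convex.*

1. *We have $\mathcal E(2c_0)\subseteq F$. If a random vector $u$ has mean zero and $\|u\|_p\le c_0$, then $\mathbb E\varphi(\mu+u)\le\langle p,\varphi\rangle$ for every bounded convex $\varphi$ on $F$.*
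2. *Every $y\in F$ satisfies $\|y-\mu\|_p\le48\,(n+Q(y)-\inf_FQ)$.*
3. *If $F\not\subseteq\mathcal E(R)$, then $\operatorname{vol}(F\cap\mathcal E(r))\le\operatorname{vol}(F)/2$.*

*Proof.* Choose coordinates in which $\mu=0$ and $\Sigma=I$, and let $Z\sim p$.

(1) The density $p$ is within a factor $e^2$ of the log-concave density proportional to $e^{-Q^\circ}$. Hence $\mathbb E|g^\top Z|\ge|g|/(e^3C)$ for every $g$. Since $Z$ is centered,
$$\mathbb E(g^\top Z)_+\ge2c_0|g|.\tag{5}$$
Comparing support functions gives $\mathcal E(2c_0)\subseteq F$.

Both $u$ and $Z$ have mean zero. After subtracting a supporting affine function, we may therefore assume that $\varphi\ge0=\varphi(0)$. Fix $|u|\le c_0$ and a subgradient $g$ at $u$. Then $0\le\varphi(u)\le g^\top u\le c_0|g|$. Moreover,
$$\varphi(Z)\ge\max\{0,\,g^\top(Z-u)\}\ge(g^\top Z)_+-g^\top u.$$
By (5), $\mathbb E\varphi(Z)\ge c_0|g|\ge\varphi(u)$. Averaging over $u$ proves the claim.

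(2) Assume $y\ne0$. Put $h=Q^\circ(y)-\inf_FQ^\circ$ and $a=1/(2(n+h))$. The map $x\mapsto(1-a)x+ay$ sends $F$ into $F$, increases $Q$ by at most $ah+2$, and has Jacobian $(1-a)^n\ge e^{-2an}$. The image of a measurable set $A\subseteq F$ therefore has probability at least $e^{-3}p(A)$.

Let $g=y/|y|$ and $A=\{x\in F:g^\top x\ge-2\}$. Chebyshev's inequality gives $p(A)\ge3/4$, so
$$\mathbb P(g^\top Z\ge a|y|-2)\ge\frac3{4e^3}>\frac1{36}.$$
Chebyshev's inequality now forces $a|y|-2\le6$. Thus $|y|\le16(n+h)$, and the claim follows from $h\le Q(y)-\inf_FQ+2$.

(3) The body $F$ contains $0$ and a point of norm greater than $R$, so its width in some direction exceeds $R$. Let $s$ be the largest volume of a section orthogonal to this direction. The two cones over that section give $\operatorname{vol}(F)\ge sR/n=4rs$. The set $F\cap\mathcal E(r)$ lies in a slab of width $2r$, so its volume is at most $2rs$. ∎

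For a round played before giving up, with loss $f$, define the surrogate
$$\varphi(y)=\mathbb E f\big((1-\lambda)X+\lambda y\big),\qquad y\in\mathcal K.$$
It is convex and takes values in $[-1,1]$. Here and in the next lemma, expectations are conditional on the past and on $f$.

**Lemma A.2.** *In such a round, the following hold.*

1. *For $y,y'\in\mathcal E(2R)$, we have $0\le k(\xi,y)\le8$ and $|k(\xi,y)-k(\xi,y')|\le32\|y-y'\|_p/R$.*
2. *For $y\in F$, we have $|\mathbb E\widehat\varphi(y)-\varphi(y)|\le1/T$.*
3. *If $Q$ is almost convex, then every $y\in\mathcal K$ satisfies $\lambda\big(\mathbb Ef(X)-f(y)\big)\le\langle p,\varphi\rangle-\varphi(y)+1/T$.*

*Proof.* (1) On $\mathcal E(2R)$ we have $|v(y)|\le1/\sqrt H$. Hence
$$k\le(1-\lambda)^{-n}e^{\xi^\top v}\le e^{2n\lambda+1}\le8.$$
The gradient in $v$ has norm $k|\xi-v|/(1-\lambda)^2\le64\sqrt H$. Finally, $|v(y)-v(y')|=\|y-y'\|_p/(2R\sqrt H)$.

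(2) Let $G$ be standard Gaussian and put $\delta=\mathbb P(|G|>\sqrt H-1)$. The bound $\mathbb P(|G|>\sqrt n+s)\le e^{-s^2/2}$ gives $\delta\le T^{-7}\le1/(6T)$. The laws of $G$ and $\xi$ differ by at most $\delta$ in total variation.

Extend $f$ by zero outside $\mathcal K$. Write $\bar f(u)=f(\mu+\sigma\Sigma^{1/2}u)$ and $G_y=v(y)+(1-\lambda)G$. Then
$$\varphi(y)=\mathbb E\bar f\big(v(y)+(1-\lambda)\xi\big),\qquad\mathbb E\widehat\varphi(y)=\frac{\mathbb E\big[\bar f(G_y)\,\mathbb I\{|G_y|\le\sqrt H\}\big]}{\mathbb P(|G|\le\sqrt H)}.$$
The first quantity is within $2\delta$ of $\mathbb E\bar f(G_y)$. Since $F\subseteq\mathcal E(R)$, we have $|v(y)|\le1$, so the second is within $\delta+\delta/(1-\delta)\le3\delta$ of it.

(3) Let $G'$ and $\xi'$ be independent copies of $G$ and $\xi$, and put $b=\sqrt{2\lambda-\lambda^2}$. The vector $(1-\lambda)G+bG'$ is standard Gaussian. Thus $\xi$ and $(1-\lambda)\xi+b\xi'$ differ by at most $3\delta$ in total variation, and
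$$\mathbb Ef(X)\le\mathbb E\varphi(\mu+u)+6\delta,\qquad u=\frac{b\sigma}\lambda\Sigma^{1/2}\xi'.$$
The vector $u$ is centered and satisfies $\|u\|_p\le2RH\sqrt{2\lambda}=c_0$. Lemma A.1(1) gives $\mathbb Ef(X)\le\langle p,\varphi\rangle+1/T$. Convexity gives $\varphi(y)\le(1-\lambda)\mathbb Ef(X)+\lambda f(y)$. Combining the two inequalities proves the claim. ∎

Put $\tau=1/(2T)$, and call $F$ *large* if it contains a translate of $\tau\mathcal K$. The next lemma controls the estimation error by the observed values $Y_j^2$.

**Lemma A.3.** *There is an event $\Omega$ of probability at least $1-1/T$ on which the following holds. Whenever $F$ is large, every $y\in F$ and every interval $\mathcal J$ of completed rounds of the current run satisfy*
$$\Big|\sum_{j\in\mathcal J}(\widehat\varphi_j-\varphi_j)(y)\Big|\le\frac1\eta,\qquad\Big|\sum_{j\in\mathcal J}\langle p_j,\widehat\varphi_j-\varphi_j\rangle\Big|\le\frac1\eta.$$

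*Proof.* Take a net $\mathcal C\subseteq\mathcal K$ of radius $\tau/(128T)$ in the norm with unit ball $\mathcal K-\mathcal K$. A volume argument gives such a net with at most $(768T^2)^n$ points. Consider the sequences
$$D_j=\widehat\varphi_j(y')\,\mathbb I\{y'\in\mathcal E_j(2R)\}\quad(y'\in\mathcal C),\qquad\text{and}\qquad D_j=\langle p_j,\widehat\varphi_j\rangle,$$
set to zero after giving up. Each satisfies $|D_j|\le8|Y_j|$.

For a fixed budget $B\ge4H$, let $\alpha=\frac18\sqrt{H/B}$, so that $|\alpha D_j|\le1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E_j\exp\big(\pm\alpha(D_j-\mathbb E_jD_j)-\alpha^2D_j^2\big)\le1.$$
For a fixed interval $\mathcal J$, Markov's inequality shows that, with probability at least $1-2e^{-H}$,
$$\Big|\sum_{j\in\mathcal J}(D_j-\mathbb E_jD_j)\Big|\le64\alpha\sum_{j\in\mathcal J}Y_j^2+\frac H\alpha.\tag{6}$$
Let $\Omega$ be the event that (6) holds for all these sequences, all intervals, and the first $T$ budgets. Its complement has probability at most
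$$2T^3\big((768T^2)^n+1\big)e^{-H}\le T^{17n-40n}\le1/T.$$

Within an epoch, $\sum_jY_j^2\le B$, so the right side of (6) is at most $16\sqrt{HB}$.

Now let $F$ be large and $y\in F$, and let $y'\in\mathcal C$ be a nearest net point. For each earlier round $j$ of the run, $F\subseteq F_j\subseteq\mathcal E_j(R)$. Hence every vector in $\tau(\mathcal K-\mathcal K)$ has $\|\cdot\|_{p_j}$-norm at most $2R$, and $\|y-y'\|_{p_j}\le R/(64T)$. In particular, $y'\in\mathcal E_j(2R)$.

By Lemma A.2(1), replacing $y'$ by $y$ changes the centered sum by at most $1$. By Lemma A.2(2), the total bias is at most $1$. Both sums in the statement are therefore bounded in absolute value by $16\sqrt{HB}+2\le1/\eta$. ∎

## B Proof of Theorem 4.2

Work on $\Omega$ and fix a run. Summing over its completed rounds, define the surrogate regret
$$S(y)=\sum_j\big(\langle p_j,\varphi_j\rangle-\varphi_j(y)\big).$$
It is concave on $\mathcal K$, with oscillation at most $2T$.

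Call $y\in F$ a *rim point* if it lies on the boundary of an ellipsoid used by a cut in this run. Every segment from a point of $F$ to a point of $\mathcal K\setminus F$ contains a rim point.

**Step 1: consequences of a large region.** Suppose that $F$ is large at some moment. It was then large at all earlier moments of the run, so the conclusions below apply to those moments too.

Up to a constant, $Q=\eta\sum_j\omega_j\widehat\varphi_j$, where $\omega_j$ is $1-1/H$ raised to the number of cuts since round $j$. These weights are nondecreasing in $j$ and at most $1$. By summation by parts and Lemma A.3, $Q$ is within $1$ of a convex function $Q^\circ=\eta\sum_j\omega_j\varphi_j+\text{const}$ on $F$. The oscillation of $Q^\circ$ is at most $2T$. Lemma A.3 also gives
$$\eta\,|\widehat S-S|\le2\quad\text{on }F.\tag{7}$$

Each cut at least halves the volume, and $\operatorname{vol}(F)\ge\tau^n$. There have thus been at most $n\log_2(2T)\le H$ cuts.

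For $y\in F$, convexity of $Q^\circ$ gives $Q\le Q(y)+3$ on $y+\tau(F-y)$. This set has volume at least $\tau^{2n}$ and probability at most one. Therefore
$$Q(y)\ge-3-2n\ln(2T)\ge-H.\tag{8}$$
Together with Lemma A.1(2), this shows that
$$y\in F,\ \ \|y-\mu\|_p\ge r\quad\Longrightarrow\quad Q(y)\ge5H^2-n-H\ge4H^2.\tag{9}$$

We now track $Q(y)$ for $y\in F$. Since $|\eta\widehat\varphi|\le1$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$, Step 3 of the algorithm increases $Q(y)$ by at most
$$\eta\widehat\varphi(y)-\eta\langle p,\widehat\varphi\rangle+64\eta^2Y^2.$$
The last terms sum to at most $64\eta^2B\le1$.

At a cut, the normalizing constant is $\ln\int_{F\cap\mathcal E(r)}p^{1-1/H}$. It is nonpositive by Hölder's inequality, because $\operatorname{vol}(F)\le1$. Writing $Q^{(c)}$ for the potential just before cut $c$, we obtain
$$\eta\widehat S(y)\le1-Q(y)-\frac1H\sum_cQ^{(c)}(y).$$
By (8) and the bound on the number of cuts,
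$$\eta\widehat S(y)\le1+H-Q(y)\le1+2H\qquad\text{for all }y\in F.\tag{10}$$
For a rim point, one term $Q^{(c)}(y)$ is at least $4H^2$ by (9). Hence
$$\eta\widehat S(y)\le1+2H-4H\le-H\qquad\text{for every rim point }y.\tag{11}$$

**Step 2: the region stays large.** Initially $F=\mathcal K$, and only cuts change $F$. At the start of any round, some $y_0\in F$ has $\eta\widehat S(y_0)\ge-2$, because either the run has just begun or it was not restarted.

Suppose that $F$ is large and contains $y_0$, and that a cut is about to occur. Put $\mathcal K_0=y_0+\tau(\mathcal K-y_0)$. By (7), $\eta S(y_0)\ge-4$. Concavity gives $S\ge S(y_0)-1$ on $\mathcal K_0$. Using $\eta\le1$ and (7) again, we get $\eta\widehat S\ge-7$ on $\mathcal K_0\cap F$.

By (11), the convex set $\mathcal K_0$ contains no rim point, so $\mathcal K_0\subseteq F$. By (10), $Q\le H+8<4H^2$ on $\mathcal K_0$, and then (9) gives $\mathcal K_0\subseteq\mathcal E(r)$. The cut therefore retains $\mathcal K_0$.

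By induction, $F$ is always large, and $y_0$ survives all cuts of the round. In particular, $Q$ is always almost convex and the run makes at most $H$ cuts. Since $\sigma\sqrt H\le c_0$, Lemma A.1(1) shows that the learner never gives up.

**Step 3: regret of a run.** Consider a round after its cuts, and let $y\in\mathcal K\setminus F$. The segment from $y_0$ to $y$ contains a rim point $y'$, and
$$\eta S(y')\le2-H<-4\le\eta S(y_0).$$
Concavity gives $\eta S(y)\le\eta S(y')\le2-H$. The round adds at most $2$ to $S(y)$, so $S\le0$ outside $F$ when it ends.

Inside $F$, (7) and (10) give $S\le(2H+3)/\eta\le3H/\eta$ at the end of the round. If the run stops because $\max_F\widehat S<-2/\eta$, then (7) gives $S\le0$ inside $F$ as well.

Thus each run except the last of its epoch ends with $S\le0$ on all of $\mathcal K$. The last ends with $S\le3H/\eta=51H^{3/2}\sqrt B$.

**Step 4: summing over epochs.** The doubling rule bounds the final budget by $4(H+\sum_jY_j^2)$. The sum of $\sqrt B$ over epochs is therefore at most $7(H+\sum_jY_j^2)^{1/2}$. By Lemma A.2(3), on $\Omega$ every $x\in\mathcal K$ satisfies
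$$\lambda\sum_j\big(\mathbb E_jf_j(X_j)-f_j(x)\big)\le357H^{3/2}\sqrt{H+\sum_jY_j^2}+1.$$
The sum on the left is always at most $2T$, so the complement of $\Omega$ contributes at most $2$ to its expectation. Taking expectations proves (1) with $\Gamma=360H^{3/2}/\lambda$. Finally, $1/\lambda=\mathcal O(n^2H^6)$ gives the stated order of $\Gamma$. ∎

## C Proof of Theorem 4.4

We combine the block construction of Cesa-Bianchi et al. (2018) with Assouad's method. Put
$$\epsilon=\tfrac12\sqrt{\overline V/T}\le\tfrac14,\qquad\Delta=\frac1{2\pi\sqrt J}\le\frac1n.$$
Draw $\theta$ uniformly from $\{-1,1\}^n$. Independently, draw $N_1,\dots,N_J$ i.i.d. with density $q(u)=\cos^2(\pi u/2)$ on $[-1,1]$. For $t\in I_j$, set
$$\ell_t(x)=\tfrac12+\epsilon\big(N_j+\Delta\,\theta^\top x\big),\qquad m_t(x)=\tfrac12,$$
and place both entirely at delay $jd-t$. Every realization has losses in $[0,1]$, error $V\le4\epsilon^2T=\overline V$, and best point $-\theta$.

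Given the learner's seed and the earlier blocks, all actions in block $j$ are determined. Its only informative observation is equivalent to $N_j+\Delta\,\theta^\top\bar A_j$, where $\bar A_j$ is the average action in the block. Flipping one coordinate of $\theta$ shifts this variable by at most $2\Delta$.

The function $\sqrt q$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence
$$\int\sqrt{q(u)q(u-s)}\,du\ge1-\frac{\pi^2s^2}8.$$
Integrating block by block, the Hellinger affinity between the two laws of the full history is at least
$$(1-\pi^2\Delta^2/2)^J\ge1-\pi^2J\Delta^2/2.$$
Their total variation distance is therefore at most $\pi\Delta\sqrt J=1/2$.

The regret equals $\epsilon\Delta\sum_{i=1}^n\mathbb E\sum_t(1+\theta_iA_{t,i})$. Fix $i$ and the other coordinates of $\theta$, and let $g=\sum_t(1+A_{t,i})\in[0,2T]$. The two values of $\theta_i$ satisfy
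$$\mathbb E_{+}g+\mathbb E_{-}(2T-g)\ge2T\big(1-\tfrac12\big)=T.$$
The regret averaged over $\theta$ and the noise is thus at least
$$\frac{\epsilon\Delta nT}2=\frac{n\sqrt{d\overline V}}{8\pi}.$$
Some fixed realization attains at least this value. ∎
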